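# Oracle Complexity Bounds for Risk Budgeting Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of gradient evaluations needed to compute a risk budgeting portfolio of $d$ assets. The risk is positively homogeneous, sub-additive and continuously differentiable, and marginal risks are bounded by $\Lambda\ge2$ times the smallest risk of a long-only portfolio. For every budget vector and every $\varepsilon\le2^{-10}$, we determine up to logarithmic factors the worst-case cost of reaching accuracy $\varepsilon$ in the usual convex objective. If moreover the budgets are equal and $\Lambda^2/d\le\varepsilon\le(\Lambda^2/d)^{1/3}$, the cost is $\Lambda\sqrt{d/\varepsilon}$ up to absolute constants. For equal budgets, the $n^{-1/2}$ rate of Mirror Descent is therefore essentially optimal up to about $(\Lambda d)^{2/3}$ evaluations. From there up to about $d$ evaluations, the optimal rate is $\Lambda^2d/n^2$. For any budgets, finding all weights to within one percentage point takes at least a constant times $d$ evaluations. The lower bounds allow randomised algorithms and are attained by Expected Shortfall, at a confidence level depending on the parameters.

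**Keywords:** risk budgeting, risk measures, Mirror Descent, oracle complexity, cutting planes.

**MSC:** 90C25, 90C60, 91G10, 91G70.

## 1 Introduction

A risk budgeting portfolio divides total risk among $d$ assets in proportions $b_1,\dots,b_d$ chosen by the investor. Equal proportions give the risk parity portfolio [14]. For a positively homogeneous and sub-additive risk $r$, the portfolio is obtained by minimising $r(y)-\sum_ib_i\log y_i$ and normalising the minimiser [4]. Apart from special cases this has to be done numerically. Methods intended for general risk measures, such as those of [1, 6], repeatedly evaluate the vector $\nabla r$ of marginal risks.

Arnaiz Iglesias, Cetingoz and Frikha [1] apply Mirror Descent (MD) to a tamed gradient of this objective. After $n$ evaluations, their deterministic scheme has error of order $n^{-1/2}$ up to a logarithm [1, Theorem 3.1]. The prefactor involves the dimension and the smallest coordinate visited.

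General optimisation theory provides three further guarantees for accuracy $\varepsilon$. When marginal risks are bounded, composite MD [5] uses $O(\varepsilon^{-2}\log d)$ evaluations, and the centre of gravity method [15] uses $O(d\log(1/\varepsilon))$. For risk parity, the Frank–Wolfe analysis of Zhao and Freund [19], applied to the dual problem, gives $O(d/\varepsilon)$ after an initial phase.

For arbitrary Lipschitz convex functions on the simplex, the rate $n^{-1/2}$ cannot be improved until $n$ is of order $d$ [15, 2]. That lower bound does not cover risk budgeting, because the logarithmic term gives the objective curvature. The curvature is uneven: it is large at small positions and small at large ones.

Our aim is to measure how much this curvature helps. Let $\Lambda\ge2$ bound the ratio of marginal risks to the smallest long-only risk, and sort the budgets increasingly. For small $\varepsilon$, we show that the worst-case number of evaluations is, up to logarithmic factors,
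$$
\min\{\Lambda^2/\varepsilon^2,\ k\},\qquad k=\max\{j\le d:\ j^2b_j\le\Lambda^2/\varepsilon\}.
$$
For risk parity this reveals a regime between MD and cutting planes. In it the cost is $\Lambda\sqrt{d/\varepsilon}$, and our bounds match up to absolute constants. For example, fix $\Lambda$ and take $\varepsilon=d^{-1/2}$. The three guarantees above are all of order at least $d$, whereas the true cost is of order $d^{3/4}$. We also show that locating the weights themselves takes a number of evaluations at least linear in $d$. We know of no earlier oracle lower bound for risk budgeting, and of no earlier method attaining the intermediate rate.

Two recent works on general convex optimisation are close in spirit. Bullins, Guzmán, Martínez-Rubio and Molina [3] improve on MD when the norms of the domain and of the gradients are not dual. Our norms are dual, and the gain comes from the logarithmic term. Obozov and Gasnikov [16] obtain sharp Euclidean bounds in all dimensions. In their Lipschitz setting, strong convexity gives the rate $1/n$ for $n\le d$.

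Several of our tools come from earlier work. The algorithm combines the certificates of level methods [11] with cuts through the centroid of a log-concave law, a centre also used in learning theory [7]. A regularised determinant controls the number of cuts, as it does for a different centre in [16]. The lower bounds use shattering [18], the sign-guessing argument of [2], and random offsets that stop a smoothed gradient from revealing many signs at once, as in [16]. The new ingredients are a law adapted to the budgets, a small-ball analysis that loses no logarithm, and the hard markets.

Section 2 sets out the problem and the oracle model. Section 3 presents the lower bounds and the algorithm. Section 4 specialises them to particular budgets. The main proofs are in Appendix A.

**Notations:** We write $\mathbb R_{++}=(0,\infty)$, $\Delta_d$ for the probability simplex, and $\Delta_d^{>0}=\Delta_d\cap\mathbb R_{++}^d$. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_i$, and quotients of vectors are taken coordinatewise. The letters $c,C$ denote positive absolute constants. We set $\psi(t)=t-1-\log t$ and $\chi(t)=\min\{t,t^2\}$.

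## 2 The Risk Budgeting Problem

Let $X$ be the vector of returns of $d\ge2$ assets and $\rho$ a risk measure. The risk of a position $y\in\mathbb R_+^d$ is $r(y)=\rho(-\langle y,X\rangle)$. As in [1], we assume that $r$ is continuous, positively homogeneous and sub-additive, and continuously differentiable on $\mathbb R^d_{++}$. For $\Lambda\ge2$, let $\mathcal R_\Lambda$ be the class of such maps with
$$
r(y)\ge\|y\|_1,\qquad\|\nabla r(y)\|_\infty\le\Lambda .
$$
The first condition fixes the unit of risk. Homogeneity and convexity give
$$
\langle\nabla r(z),z\rangle=r(z),\qquad\langle\nabla r(z),y\rangle\le r(y).\tag{2.1}
$$

Fix $b\in\Delta_d^{>0}$ with $b_1\le\dots\le b_d$, and put $G(y)=\sum_ib_i\log y_i$. The risk budgeting portfolio is the solution $u^\star\in\Delta_d^{>0}$ of $u_i\partial_ir(u)=b_ir(u)$, $1\le i\le d$.

**Theorem 2.1** ([4, Theorems 1 and 2]). *For $r\in\mathcal R_\Lambda$, the function $r-G$ has a unique minimiser $y^\star$ on $\mathbb R^d_{++}$. It satisfies $\nabla r(y^\star)=b/y^\star$, and $u^\star=y^\star/\|y^\star\|_1$ is the unique risk budgeting portfolio.*

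By (2.1), $r(y^\star)=1$, so $y^\star$ maximises $G$ on $\{r\le1\}$. We measure accuracy by the scale-invariant error
$$
\mathcal E(y)=G(y^\star)-G\big(y/r(y)\big).
$$
The objectives of [1] are $\Gamma_g=g\circ r-G$, with $g$ convex and increasing. They satisfy
$$
\Gamma_g(y)=\big[g(r(y))-\log r(y)\big]+\mathcal E(y)-G(y^\star).
$$
Hence $\Gamma_g(y)-\min\Gamma_g\ge\mathcal E(y)$, with equality once $y$ is optimally rescaled. Our bounds therefore apply to every such $g$.

We shall often use the identity
$$
D_b(y,w):=\sum_ib_i\psi(y_i/w_i)=\langle b/w,y\rangle-1+G(w)-G(y),\tag{2.2}
$$
whose left side is nonnegative. With (2.1), it gives
$$
D_b\big(y/r(y),y^\star\big)\le\mathcal E(y).\tag{2.3}
$$

An *algorithm* knows $b$, $\Lambda$ and the required accuracy. It chooses points $u_1,\dots,u_n\in\Delta_d^{>0}$ adaptively and measurably, and then returns $\hat u\in\Delta_d^{>0}$. A *call* at $u_t$ reveals $\nabla r(u_t)$, and hence $r(u_t)$. By homogeneity, calls anywhere in $\mathbb R^d_{++}$ are equivalent to these. Only calls are counted.

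Let $N_{\rm det}(\varepsilon)$ be the least $n$ for which a deterministic algorithm guarantees $\mathcal E(\hat u)\le\varepsilon$ on $\mathcal R_\Lambda$. Define $N_{\rm rand}(\varepsilon)\le N_{\rm det}(\varepsilon)$ in the same way for randomised algorithms that succeed with probability at least $2/3$ on each $r\in\mathcal R_\Lambda$.

## 3 Complexity Bounds

For $0<\varepsilon\le1$, define the *effective number of assets*
$$
k=k(\varepsilon)=\max\{j\le d:\ j^2b_j\le\Lambda^2/\varepsilon\}\ \ge1 .
$$

### 3.1 Lower bounds

The first result limits every algorithm. Its proof is in Appendices A.3 and A.4.

**Theorem 3.1.** *Let $b\in\Delta_d^{>0}$, $\Lambda\ge2$ and $0<\varepsilon\le2^{-10}$. With $\mu=\min\{k,\Lambda^2/\varepsilon^2\}$,*
$$
1+N_{\rm rand}(\varepsilon)\ge c\,\mu\log(ek/\mu).
$$

A fixed accuracy in the objective costs only $O(\Lambda^2\log d)$ calls, by Theorem 3.3 below. A fixed accuracy in the weights costs much more, as we prove in Appendix A.5.

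**Theorem 3.2.** *Let $b\in\Delta_d^{>0}$ and $\Lambda\ge2$. Suppose that a randomised algorithm with $n$ calls achieves $\|\hat u-u^\star\|_\infty\le1/100$ with probability at least $2/3$ on each $r\in\mathcal R_\Lambda$. Then $1+n\ge cd$.*

**Remark 1.** One iteration of the deterministic scheme of [1] uses one call. Both theorems apply to it, whatever the steps, radius, taming factor or averaging rule.

**Remark 2.** The hard instances are Expected Shortfalls (ES) of markets with bounded returns. Their tail probability $1-\alpha$ is of the order of the reciprocal of the lower bound. The assets with the smallest budgets act as hedges and carry a fixed share of the capital, so the logarithmic term restrains them only weakly.

### 3.2 A centre of gravity algorithm

The classical centre of gravity method pays for all $d$ coordinates because it measures progress by volume. We replace volume by a product of Laplace laws. The next lemma, proved in Appendix A.1, shows what each coordinate then costs.

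**Lemma 3.1.** *Let $\nu$ have density $\prod_i(2s_i)^{-1}e^{-|x_i-w_i|/s_i}$ on $\mathbb R^d$, where $s_i>0$. For every $A\in[-1,1]^{t\times d}$, $y\in\mathbb R^d$ and $\delta>0$,*
$$
-\log\nu\{x:\|A(x-y)\|_\infty\le\delta\}\le\frac t5+\sum_i\chi\Big(\frac{|y_i-w_i|}{s_i}\Big)+\frac12\sum_i\log\Big(1+\frac{6ts_i^2}{\delta^2}\Big).
$$

After calls at $z_1,\dots,z_n$, the algorithm holds
$$
P=\{y\in\mathbb R^d_{++}:\ \|y\|_1\le1,\ \langle\nabla r(z_j),y\rangle\le1\text{ for all }j\},\qquad\underline G=\max_jG\big(z_j/r(z_j)\big).
$$
The superlevel sets of $G$ in $P$ are compact and convex. By (2.1), $y^\star\in P$. The *gap* $\max_PG-\underline G$ therefore bounds the error of the best point called. That point, normalised, is the output.

A *stage* reduces the gap from $\bar\varepsilon$ to $\varepsilon$, and has an integer parameter $T\ge1$. Let $w$ maximise $G$ on $P$ at the start of the stage, and set
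$$
\delta=\frac{\varepsilon}{4\Lambda},\qquad R_i=\frac{\bar\varepsilon}{Tb_i},\qquad s_i=\min\Big\{\frac1T,\ w_i\max\{R_i,\sqrt{R_i}\}\Big\}.\tag{3.1}
$$
Let $\nu$ be the corresponding law from Lemma 3.1, and start with $\Omega=\mathbb R^d$. The target set
$$
V=\{y\in P:\ G(y)\ge\underline G+\varepsilon\}
$$
is updated after every call, and can only shrink. While $V\neq\emptyset$, perform the following round.

1. Let $x$ be the centroid of $\nu$ restricted to $\Omega$, and let $B=\{y:\|y-x\|_1\le\delta\}$.
2. If $B\cap V\ne\emptyset$, make a call at the maximiser $z$ of $G$ on $B\cap V$.
3. If $V$ is still nonempty, choose $a$ with $\|a\|_\infty=1$ and $\langle a,x-y\rangle\ge\delta$ for all $y\in V$. Replace $\Omega$ by $\Omega\cap\{y:\langle a,y-x\rangle\le0\}$.

**Proposition 3.1.** *For $r\in\mathcal R_\Lambda$, the stage is well defined. Suppose that the initial gap is at most $\bar\varepsilon$ and that*
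$$
S:=\sum_i\log\big(1+2^{12}\,T\Lambda^2s_i^2/\varepsilon^2\big)<8T.\tag{3.2}
$$
*Then the stage ends after at most $40T$ calls, with gap less than $\varepsilon$.*

Chaining stages gives all but the first bound in the next theorem. The first is the standard guarantee of composite MD [5], included for comparison. The proposition and the theorem are proved in Appendix A.2.

**Theorem 3.3.** *Let $b\in\Delta_d^{>0}$, $\Lambda\ge2$ and $0<\varepsilon\le1$. Then*
$$
N_{\rm det}(\varepsilon)\le C\min\Big\{\frac{\Lambda^2\log d}{\varepsilon^2},\ \ \frac{\Lambda}{\sqrt{b_1\varepsilon}},\ \ k\log^2\frac{e\Lambda}{\varepsilon}\Big\}.
$$
*If $b=\mathbf 1/d$ and $\varepsilon\le\Lambda^2/d\le1$, then also $N_{\rm det}(\varepsilon)\le Cd\log\big(e\Lambda^2/(d\varepsilon)\big)$.*

**Remark 3.** For every budget vector and $\varepsilon\le2^{-10}$, Theorems 3.1 and 3.3 differ by a factor of at most $C\log^2(d\Lambda/\varepsilon)$. In particular, randomisation cannot save more than this factor.

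## 4 Examples

### 4.1 Risk parity

**Corollary 4.1.** *Let $b=\mathbf 1/d$, $2\le\Lambda\le\sqrt d$ and $0<\varepsilon\le2^{-10}$. Put $\varepsilon_\star=(\Lambda^2/d)^{1/3}$. Up to absolute constants, both $1+N_{\rm det}(\varepsilon)$ and $1+N_{\rm rand}(\varepsilon)$ obey the following bounds.*

| Accuracy | Lower bound | Upper bound |
|---|---|---|
| $\varepsilon\ge\varepsilon_\star$ | $\Lambda^2\varepsilon^{-2}\log(e\varepsilon/\varepsilon_\star)$ | $\Lambda^2\varepsilon^{-2}\log d$ |
| $\varepsilon_\star^3\le\varepsilon\le\varepsilon_\star$ | $\Lambda\sqrt{d/\varepsilon}$ | $\Lambda\sqrt{d/\varepsilon}$ |
| $\varepsilon\le\varepsilon_\star^3$ | $d$ | $d\log(e\varepsilon_\star^3/\varepsilon)$ |

*Proof.* Here $k=\min\{d,\lfloor\Lambda\sqrt{d/\varepsilon}\rfloor\}$, and $\Lambda\sqrt{d/\varepsilon}=(\varepsilon/\varepsilon_\star)^{3/2}\Lambda^2/\varepsilon^2$. Substitute in Theorems 3.1 and 3.3. ∎

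The transition at $\varepsilon_\star$ corresponds to about $(\Lambda d)^{2/3}$ calls. The bounds in the first row also match when $\varepsilon\ge d^\theta\varepsilon_\star$ for a fixed $\theta>0$, with constants depending on $\theta$.

By (2.3), an error of at most $c/d$, with $c$ small enough, gives every weight to relative accuracy $1\%$. This costs $O(d\log\Lambda)$ calls. Theorem 3.2 is therefore sharp for risk parity when $\Lambda$ is fixed.

### 4.2 Unequal budgets

Every budget vector has $b_j\le2/d$ for $j\le d/2$. Hence
$$
k\ge\big\lfloor\min\{d/2,\ \Lambda\sqrt{d/(2\varepsilon)}\}\big\rfloor ,
$$
and the lower bounds in the table hold for all budgets. If $b_1\ge\theta/d$, the middle row remains sharp, with constants depending on $\theta$.

Other profiles give other exponents. If $b_i$ is proportional to $i^p$ for a fixed $p\ge0$, then $k$ is of order $\min\{d,(\Lambda^2d^{p+1}/\varepsilon)^{1/(p+2)}\}$.

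## Conclusion

On the class $\mathcal R_\Lambda$, one explicit function of the sorted budgets determines the cost of risk budgeting up to logarithms. For risk parity, the exponent $1/2$ obtained in [1] is the right one up to about $(\Lambda d)^{2/3}$ calls. From there up to about $d$ calls, the right exponent is $2$.

Logarithmic gaps remain in the outer rows of Corollary 4.1 and for general budgets. The constants have not been optimised, so the results describe growth with $d$ and do not rank methods at ordinary portfolio sizes. We have not studied the arithmetic cost of the centroids. Finally, the lower bounds do not cover volatility or ES at a fixed confidence level, for which faster rates may be possible.

## A Appendix

We use two classical facts about a log-concave probability density; see [13].

- **Prékopa.** For a convex set $H$ and a matrix $A$, the mass of $\{x:Ax\in z+H\}$ is a log-concave function of $z$.
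- **Grünbaum** [8]. Every closed half-space containing the centroid has mass at least $1/e$.

### A.1 The small-ball estimate: proof of Lemma 3.1

Let $Y_0\sim\nu$ and $Y=Y_0+y-w$. Let $Z$ be uniform on $[-\delta,\delta]^t$ and independent of $Y_0$. The vector $AY_0+Z$ has the log-concave density
$$
f(z)=(2\delta)^{-t}\,\nu\{x:\|Ax-z\|_\infty\le\delta\}.
$$
The vector $W=AY+Z$ has mean $Ay$. Its entropy $h(W)$ is finite, since it has a bounded density and finite second moments. Jensen's inequality and the data processing inequality give
$$
-\log f(Ay)\le-\mathbb E\log f(W)=h(W)+\mathrm{KL}(W\,\|\,AY_0+Z)\le h(W)+\mathrm{KL}(Y\,\|\,Y_0).
$$
Two Laplace laws of scale $s$ whose centres differ by $as\ge0$ have divergence $a+e^{-a}-1\le\chi(a)$. Thus $\mathrm{KL}(Y\|Y_0)\le\sum_i\chi(|y_i-w_i|/s_i)$.

The covariance of $W$ is $\frac{\delta^2}3I+A\Sigma A^\top$, with $\Sigma=\mathrm{diag}(2s_i^2)$. Gaussian laws maximise entropy at a given covariance, and $\det(I+EE^\top)=\det(I+E^\top E)$ for any matrix $E$. Hence
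$$
h(W)-t\log(2\delta)\le\frac t2\log\frac{\pi e}6+\frac12\log\det\Big(I+\frac3{\delta^2}\Sigma^{1/2}A^\top A\Sigma^{1/2}\Big).
$$
By Hadamard's inequality, the determinant is at most $\prod_i(1+6ts_i^2/\delta^2)$. Since $\frac12\log(\pi e/6)<1/5$, the lemma follows. ∎

### A.2 The upper bounds: proofs of Proposition 3.1 and Theorem 3.3

*Step 1: the rounds are well defined.* We claim that $B\cap V=\emptyset$ after instruction 2. This is clear if no call is made. Otherwise, suppose that some $y$ remains in $B\cap V$. By (2.1),
$$
r(z)\le\langle\nabla r(z),y\rangle+2\Lambda\delta\le1+\varepsilon/2 .
$$
So $\underline G\ge G(z)-\varepsilon/2\ge G(y)-\varepsilon/2$, which contradicts $y\in V$.

Separating $V$ from $B$ now gives the vector $a$. By Grünbaum's inequality, each cut retains a fraction of $\nu(\Omega)$ between $1/e$ and $1-1/e$. In particular, the next centroid exists.

*Step 2: localisation.* Let $y\in V$ at any time during the stage. The optimality of $w$ gives $\langle b/w,y\rangle\le1$. Hence $D_b(y,w)\le G(w)-G(y)\le\bar\varepsilon$ by (2.2). Also
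$$
\psi(t)=\int_1^t\frac{x-1}x\,dx\ge\frac{(t-1)^2}{2\max\{1,t\}}\ge\frac14\chi(|t-1|).
$$

If $s_i=1/T$, then $\chi(|y_i-w_i|/s_i)\le T|y_i-w_i|$. Otherwise, (3.1) gives
$$
\chi(|y_i-w_i|/s_i)\le R_i^{-1}\chi(|y_i/w_i-1|)\le\frac{4T}{\bar\varepsilon}\,b_i\psi(y_i/w_i).
$$
Since $\|y-w\|_1\le2$, summing yields
$$
\sum_i\chi(|y_i-w_i|/s_i)\le6T.\tag{A.1}
$$

*Step 3: the length of a stage.* Suppose that $V$ contains a point $y$ after $t=40T$ rounds. Let the rows of $A$ be the normals of the $t$ cuts. The point $y$ satisfies every cut with margin $\delta$, so
$$
\Omega\supseteq\{x:\|A(x-y)\|_\infty\le\delta\}.
$$
Step 1 gives $-\log\nu(\Omega)\ge0.45\,t$. Moreover $6t/\delta^2=3840\,T\Lambda^2/\varepsilon^2$. Lemma 3.1 and (A.1) then imply $10T=t/4\le6T+S/2$, which contradicts (3.2).

Each round makes at most one call, and $V=\emptyset$ means that the gap is less than $\varepsilon$. This proves Proposition 3.1.

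*Step 4: bounding $S$.* Let $S_i$ be the $i$-th term of $S$, and put $\lambda_i=64\Lambda\sqrt{\bar\varepsilon/b_i}\,/\varepsilon$.

- If $R_i\le1$, then $s_i^2\le w_i^2R_i$, so $S_i\le\log(1+\lambda_i^2w_i^2)\le\lambda_iw_i$.
- If $R_i>1$, then $s_i^2\le w_iR_i/T$, so $S_i\le\lambda_i^2w_i/T$.

Since $\|w\|_1\le1$ and $s_i\le1/T$, we obtain
$$
\sum_{i:\ \lambda_i\le T}S_i\le T,\qquad S_i\le\log\Big(1+\frac{2^{12}\Lambda^2}{T\varepsilon^2}\Big)\quad\text{for every }i.\tag{A.2}
$$

*Step 5: chaining stages.* Now let $\varepsilon$ be the final accuracy. Make a first call at $b$. Since $b$ maximises $G$ on $\{\|y\|_1\le1\}$, the gap is at most $\log r(b)\le\log\Lambda$.

Take the values $\varepsilon_j=2^j\varepsilon$, $j\ge0$, that are less than $\log\Lambda$, in decreasing order. For each of them, run a stage from $2\varepsilon_j$ to $\varepsilon_j$. In that stage $\lambda_i\le100\Lambda/\sqrt{b_i\varepsilon_j}$.

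The choice $T=\lceil100\Lambda/\sqrt{b_1\varepsilon_j}\rceil$ gives $S\le T$. The quantities being rounded exceed $1$ and form a geometric sequence. The total cost is therefore at most $C\Lambda/\sqrt{b_1\varepsilon}$.

Alternatively, put $L=\log(e\Lambda/\varepsilon)$ and take $T=\lceil200kL\rceil$ in every stage. For $i>k$, the definition of $k$ gives $\lambda_i\le100(k+1)\le T$. For $i\le k$, (A.2) gives $S_i\le4L$. So $S\le2T$. There are at most $2L$ stages, and the total cost is at most $CkL^2$.

For the last assertion of the theorem, first reach gap $\bar\varepsilon=\Lambda^2/d$, which takes $Cd$ calls. Then run a single stage down to $\varepsilon$, with $T=\lceil d\log(1+64\Lambda^2/(d\varepsilon))\rceil$. Here $R_i\le1$ and $\lambda_i=\lambda:=64\Lambda^2/\varepsilon$. By concavity,
$$
S\le2\sum_i\log(1+\lambda w_i)\le2d\log(1+\lambda/d)\le2T .
$$

*Step 6: the MD bound.* We recall the argument of [5]. Let $D(y,z)=\sum_i(y_i\log(y_i/z_i)-y_i+z_i)$. On $\{y\in\mathbb R^d_{++}:\|y\|_1\le1\}$, we have $D(y,z)\ge\frac12\|y-z\|_1^2$. Start from $y^1=\mathbf 1/d$, and let $y^{t+1}$ minimise
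$$
\gamma\langle\nabla r(y^t),y\rangle-\gamma G(y)+D(y,y^t)
$$
on this set. Its optimality condition, (2.1) and Young's inequality give
$$
r(y^t)-G(y^{t+1})-(r-G)(y^\star)\le\frac{D(y^\star,y^t)-D(y^\star,y^{t+1})}\gamma+\frac{\gamma\Lambda^2}2 .
$$
Sum over $t\le n$, using $D(y^\star,y^1)\le\log(ed)$, $G(y^1)=-\log d$ and $G(y^{n+1})\le0$. With $\gamma=\Lambda^{-1}\sqrt{2\log(ed)/n}$,
$$
\min_{t\le n}\mathcal E(y^t)\le\Lambda\sqrt{2\log(ed)/n}+(\log d)/n .
$$
This completes the proof of Theorem 3.3. ∎

### A.3 A family of hard markets

*Step 1: Expected Shortfall as a smoothed maximum.* Let $Q$ be a finite family of vectors of $\mathbb R^d$, called scenarios. Let $\zeta>0$, and let $U$ be uniform on $[0,1]$. Define
$$
r_Q(y)=\min_{\xi\in\mathbb R}\Big\{\xi+2\sum_{q\in Q}\mathbb E\big(\langle q,y\rangle+\zeta U\|y\|_1-\xi\big)_+\Big\}.
$$
Take returns $X=-(q+\zeta U\mathbf 1)$, with $q$ uniform on $Q$ and independent of $U$. The formula $\mathrm{ES}_\alpha(Z)=\min_\xi\{\xi+\mathbb E(Z-\xi)_+/(1-\alpha)\}$ of [17] shows that $r_Q$ is the ES of this market at level $\alpha=1-1/(2|Q|)$.

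Write $v(y)=\max_{q\in Q}\langle q,y\rangle$. Call $q$ *active* at $y$ if $\langle q,y\rangle\ge v(y)-\zeta\|y\|_1$.

**Lemma A.1.**

*(a) $v(y)\le r_Q(y)\le v(y)+\zeta\|y\|_1$.*

*(b) If $\mathbf 1\in Q$ and $\|q\|_\infty+\zeta\le\Lambda$ for all $q\in Q$, then $r_Q\in\mathcal R_\Lambda$.*

*(c) Deleting scenarios that are inactive at $y\in\mathbb R^d_{++}$ does not change $\nabla r_Q(y)$.*

*Proof.* The expression in braces is convex and $C^1$ on $\mathbb R\times\mathbb R^d_{++}$. Its derivative in $\xi$ is at most $-1$ for $\xi\le v(y)$, and equals $1$ for $\xi\ge v(y)+\zeta\|y\|_1$. The minimum is thus attained between these values. This gives (a), which extends to the boundary by continuity. On this interval inactive scenarios contribute nothing, and inactivity is an open condition in $y$. This gives (c).

Freezing $\xi$ at a minimiser gives a differentiable function that touches the convex function $r_Q$ from above. So $r_Q$ is differentiable, and hence $C^1$. Its gradient is
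$$
2\sum_{q\in Q}\mathbb E\big[(q+\zeta U\mathbf 1)\,1_{\{\langle q,y\rangle+\zeta U\|y\|_1>\xi\}}\big].
$$
Stationarity in $\xi$ says that the weights in this average sum to one. With (a), this gives (b). ∎

*Step 2: the hedges.* Given integers $\ell,m\ge1$, put
$$
M=64\ell,\qquad K=2^mM,\qquad J=\ell m .
$$
The next lemma is a variant of known estimates for random sign matrices [9, 12]. We prove the form we need.

**Lemma A.2.** *There are $h_1,\dots,h_J\in\{\pm1\}^K$, each with coordinate sum zero, with the following property. For every $\sigma\in\{\pm1\}^J$, some $p\in\Delta_K$ satisfies $\|p\|_\infty\le1/M$ and $\sigma_j\langle h_j,p\rangle=-2/\sqrt M$ for all $j$.*

*Proof.* Let $f_1,\dots,f_M$ be independent and uniform on $\{\pm1\}^\ell$. For a unit vector $x$, the variable $\langle x,f_1\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle x,f_1\rangle|\ge1/\sqrt3$. By symmetrisation and contraction [10],
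$$
\mathbb E\sup_{\|x\|_2=1}\Big(\mathbb E|\langle x,f_1\rangle|-\frac1M\sum_a|\langle x,f_a\rangle|\Big)\le\frac2M\,\mathbb E\Big\|\sum_af_a\Big\|_2\le2\sqrt{\ell/M}=\frac14 .
$$
We may therefore fix the $f_a$ so that $M^{-1}\sum_a|\langle x,f_a\rangle|\ge\|x\|_2/4$ for all $x$. The left side is the support function of $\{M^{-1}\sum_az_af_a:z\in[-1,1]^M\}$. This set thus contains the Euclidean ball of radius $1/4$, and in particular every vector with entries $\pm2/\sqrt M$.

Index the $K$ coordinates by $(a,\omega)\in\{1,\dots,M\}\times\{\pm1\}^m$. Index the $J$ vectors by $(i,s)$ with $i\le\ell$ and $s\le m$, and set $h_{(i,s)}(a,\omega)=\omega_sf_a(i)$. Given $\sigma$, choose $z^s\in[-1,1]^M$ such that $M^{-1}\sum_az^s_af_a(i)=-2\sigma_{(i,s)}/\sqrt M$ for all $i$. Then
$$
p(a,\omega)=\frac1M\prod_{s\le m}\frac{1+\omega_sz_a^s}2
$$
has the required properties, because $\sum_\omega\omega_s\,p(a,\omega)=z^s_a/M$. ∎

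*Step 3: the market.* Extend $h_j$ and $p$ by zeros to $\mathbb R^d$. Assume that
$$
K\le d/15,\qquad0<\varepsilon\le2^{-10},\qquad\tau:=16\varepsilon\sqrt M/\Lambda\le1/16.\tag{A.3}
$$
Define a reference position $\bar y$ by
$$
\bar y_i=\frac1{20K}\ \ (i\le K),\qquad\bar y_{K+1}=\frac1{20},\qquad\bar y_i=\frac{2b_i}3\ \ (i>K+1),
$$
and let $\bar q=b/\bar y$. Since $b_{K+1}\le1/(d-K)\le1/(14K)$, we have $0<\bar q_i\le3/2$.

Draw independent uniform signs $\sigma_j$ and, independently, offsets $\eta_j$ that are independent and uniform on $[0,\varepsilon]$. Let $\zeta=2^{-12}\varepsilon/J^2$, and let $Q$ consist of
$$
q_0=\mathbf 1,\qquad q_j=\bar q+\frac\Lambda8\sigma_jh_j+\eta_j\mathbf 1\quad(1\le j\le J).
$$
Since $3/2+\Lambda/8+\varepsilon+\zeta\le\Lambda$, Lemma A.1 gives $r_Q\in\mathcal R_\Lambda$.

The next two lemmas say that a position improving on the reference exists, and that it is hard to find.

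**Lemma A.3.** *Let $\theta\in\{0,1/10\}$, $y^\theta=\bar y+\theta e_{K+1}$ and $y'=y^\theta+\tau p$, with $p$ from Lemma A.2. Put $\beta=\tau\langle\bar q,p\rangle\ge0$ and $\varepsilon'=2^{16}K^2b_K\varepsilon^2/\Lambda^2$. Then $\|y'\|_1\le15/16$, and*
$$
\max_{0\le j\le J}\langle q_j,y'\rangle\le\langle\bar q,y^\theta\rangle+\beta-3\varepsilon,\qquad G(y')\ge G(y^\theta)+\beta-\varepsilon' .
$$

*Proof.* We have $\|y'\|_1\le\frac23+\frac15+\frac1{16}\le\frac{15}{16}$. This also settles $j=0$, because $\langle\bar q,y^\theta\rangle\ge1$. For $j\ge1$, use $\langle h_j,y^\theta\rangle=0$, $\frac\Lambda8\tau\sigma_j\langle h_j,p\rangle=-4\varepsilon$ and $\eta_j\|y'\|_1\le\varepsilon$.

Finally, $\log(1+x)\ge x-x^2/2$ for $x\ge0$, and $\|p\|_2^2\le1/M$. Hence
$$
G(y')-G(y^\theta)=\sum_{i\le K}b_i\log(1+20K\tau p_i)\ge\beta-200K^2b_K\tau^2/M\ge\beta-\varepsilon'.\qquad∎
$$

**Lemma A.4.** *Let $8(n+1)\le J$. Run a deterministic algorithm on $r_Q$, with calls $u_1,\dots,u_n$ and output $u_{n+1}$. With probability at least $3/4$,*
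$$
\max_j\langle q_j,u_t\rangle\ge\langle\bar q,u_t\rangle\qquad\text{for all }t\le n+1.\tag{A.4}
$$

*Proof.* Extend the algorithm arbitrarily to all sequences of answers.

We first exclude near ties. For $j\ge1$, let $u^{(j)}_t$ be the calls made when $q_j$ is deleted from $Q$. They do not depend on $\eta_j$. Hence the event
$$
F=\Big\{\big|\langle q_j,u_t^{(j)}\rangle-\max_{j'\ne j}\langle q_{j'},u_t^{(j)}\rangle\big|>\zeta\ \text{ for all }1\le j\le J,\ t\le n\Big\}
$$
fails with probability at most $2nJ\zeta/\varepsilon\le1/8$.

Suppose that in the true run $q_j$ is active for the first time at call $t$. By Lemma A.1(c) and induction, $u_t=u_t^{(j)}$. Thus, on $F$:

(∗) At the first call where a scenario $q_j$, $j\ge1$, is active, it is the strict maximiser of $\langle q,u_t\rangle$ over $Q$.

Next, fix the offsets and consider a simulated run of $n+1$ rounds, in which the signs are exposed gradually. At the point $u$ chosen by the algorithm, order the unexposed indices by decreasing value of
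$$
\langle\bar q,u\rangle+\tfrac\Lambda8|\langle h_j,u\rangle|+\eta_j .
$$
Expose their signs in this order, stopping at the first *hit* or when none remain. A hit is an index with $\sigma_j=\operatorname{sign}\langle h_j,u\rangle$, where $\operatorname{sign}0=1$. Answer the call with $\nabla r_{Q'}(u)$, where $Q'$ consists of $q_0$ and all exposed scenarios.

A hit $j$ satisfies $\langle q_j,u\rangle\ge\langle\bar q,u\rangle$. It also satisfies $\langle q_j,u\rangle\ge\langle q_{j'},u\rangle$ for every $j'$ that is still unexposed.

We claim that on $F$ the simulated and true runs agree, and that each scenario active at a call is exposed by the end of that round. Suppose this holds before call $t$. A scenario still unexposed after round $t$ was not active earlier, and it is not the strict maximiser at $u_t$. By (∗), it is inactive at $u_t$. Lemma A.1(c) then shows that the two answers agree, which proves the claim.

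It remains to count hits, which we do without conditioning on $F$. In the simulation, the next index to expose and the sign that would make it a hit depend only on the offsets and the signs already exposed. At the end, expose any remaining signs and count $+1$ as a hit. The $J$ hit indicators are then independent fair bits. If some round ends without a hit, all signs have been exposed and there are at most $n<J/8$ hits in total. By Hoeffding's inequality, this has probability at most $e^{-9J/32}<1/8$.

So with probability at least $3/4$, $F$ holds and every round has a hit. This gives (A.4). ∎

### A.4 The lower bound for the objective: proof of Theorem 3.1

We have $\Lambda^2/\varepsilon^2\ge2^{22}$. If $\mu<2^{22}$, then $\mu=k$ and the claim is trivial for $c\le2^{-22}$. Otherwise, take
$$
\ell=\lfloor2^{-22}\mu\rfloor,\qquad m=\lfloor\log_2(2k/\mu)\rfloor .
$$
Then $M\le2^{-16}\mu$ and $K\le2^{-15}k$, so (A.3) holds. Moreover,
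$$
\varepsilon'\le2^{-14}k^2b_k\varepsilon^2/\Lambda^2\le2^{-14}\varepsilon,\qquad J\ge2^{-24}\mu\log(ek/\mu).
$$

Lemmas A.1 and A.3, with $\theta=0$, give $r_Q(y')\le1+\beta-3\varepsilon+\zeta$. For every realisation of the market, therefore,
$$
G(y^\star)\ge G(y')-\log r_Q(y')\ge G(\bar y)+3\varepsilon-\varepsilon'-\zeta\ge G(\bar y)+2\varepsilon .
$$
On the event (A.4), the output satisfies $\langle\bar q,\hat u/r_Q(\hat u)\rangle\le1$. Identity (2.2) with $w=\bar y$ gives $G(\hat u/r_Q(\hat u))\le G(\bar y)$. Hence $\mathcal E(\hat u)\ge2\varepsilon$.

Now let a randomised algorithm make $n$ calls, with $8(n+1)\le J$. Apply Lemma A.4 for each value of its random seed and average. Some fixed market then makes it fail with probability at least $3/4$. Hence $1+N_{\rm rand}(\varepsilon)>J/8$. ∎

### A.5 The lower bound for the weights: proof of Theorem 3.2

We may assume that $d\ge2^{20}$. Take $\ell=\lfloor2^{-20}d\rfloor$, $m=1$ and $\varepsilon=b_{K+1}$. Then $K\le2^{-13}d$ and $K\varepsilon\le K/(d-K)\le2^{-12}$. So (A.3) holds, and $\varepsilon'\le2^{14}(K\varepsilon)^2\varepsilon\le2^{-10}\varepsilon$.

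*Step 1: two markets with the same answers.* For $\theta\in\{0,1/10\}$, add to $Q$ the scenario
$$
q^\theta=b/y^\theta-2\zeta\mathbf 1 ,
$$
and call the resulting risk $r^\theta\in\mathcal R_\Lambda$. Coordinatewise, $q^\theta\le\bar q-2\zeta\mathbf 1$. On the event (A.4), the new scenario is therefore inactive at every call. By Lemma A.1(c), the algorithm then has the same output on $r^0$ and $r^{1/10}$ as on $r_Q$.

*Step 2: their portfolios differ.* Let $y^\star$ be the minimiser for $r^\theta$, and let $y'$ be as in Lemma A.3. We have $\langle\bar q,y^\theta\rangle\le1+2\varepsilon$ and $\langle q^\theta,y'\rangle\le1+\beta$. Hence $r^\theta(y')\le1+\beta+\zeta$, and
$$
G(y^\star)\ge G(y')-\log r^\theta(y')\ge G(y^\theta)-\varepsilon'-\zeta .
$$
Since $\|y^\star\|_1\le r^\theta(y^\star)=1$, Lemma A.1(a) gives $\langle b/y^\theta,y^\star\rangle\le1+2\zeta$. By (2.2),
$$
D_b(y^\star,y^\theta)\le\varepsilon'+3\zeta\le2^{-9}\varepsilon .
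$$
For $i>K$ we have $b_i\ge\varepsilon$. Thus $\psi(y_i^\star/y_i^\theta)\le2^{-9}$, which forces $0.9\le y_i^\star/y_i^\theta\le1.1$. As $\sum_{i>K+1}b_i\ge0.99$, it follows that $0.55\le\|y^\star\|_1\le1$. Consequently,
$$
u^\star_{K+1}\le0.1\quad\text{if }\theta=0,\qquad u^\star_{K+1}\ge0.135\quad\text{if }\theta=1/10 .
$$

*Step 3: conclusion.* No output is within $1/100$ of both values. Suppose that $8(n+1)\le J$. Average over the seed, the random market and a uniform choice of $\theta$. By Lemma A.4, the failure probability is at least $3/8>1/3$, so the same holds on some fixed market. A successful algorithm must therefore have $n+1>J/8\ge2^{-24}d$. ∎
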